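\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vphi}{\bm{\varphi}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Wf}{\mathfrak{W}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\Sf}{\mathfrak{S}}
\newcommand{\Rexp}{R_{\mathrm{EXP}}}
\DeclareMathOperator{\conv}{conv}
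\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\title{Factorized AdaBoost.MH Keeps a Dimension-Free Rate\\ with Multiple Labels or Weaker Base Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized AdaBoost.MH combines rules $\alpha\vv\varphi(x)$, in which one binary classifier $\varphi$ serves all $K$ classes through a vote vector $\vv\in\{\pm1\}^K$. Zou and Xu recently computed the minimax weight mass that a vote vector passes to the binary learner. Its infimum is $1/3$, which gives an edge of $\delta/3$ if each of the $n$ examples has one label and every labeling of the sample is $\delta$-weakly learnable. We remove each of these restrictions in turn and determine the minimax edge itself. For $s$ labels per example, we give an exact formula for every $K$ and $s$. For odd $s$, its infimum over $K$ is exactly $\delta\mu_s/(2+\delta\mu_s)$, where $\mu_s=2^{1-s}\binom{s-1}{(s-1)/2}$. Thus $1/3$ is the first term of the sequence $1/3,1/5,3/19,5/37,\dots$. For $s=1$, a base learner that also tries the constant classifier needs only $2(2+\delta)^2\log(nK)/\delta^2$ rounds in place of $18\log(nK)/\delta^2$. We also find the exact minimax edge when only splits of the classes are weakly learnable. It is at least $\delta^2/5$ for all $n$ and $K$ if every split is learnable, and it is $\Theta(\delta/K)$ if only the one-against-all splits are.
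\end{abstract}

\section{Introduction}

Boosting builds an accurate predictor from rules that are individually only a little better than chance. Its analysis rests on one number, the edge: if every round finds a rule whose weighted correlation with the labels is at least $\gamma$, then the exponential loss after $T$ rounds is at most $e^{-\gamma^2T/2}$ \citep{SF12}. To understand a boosting algorithm, one therefore asks what edge its base learner can guarantee.

AdaBoost.MH \citep{SS99} applies this scheme to $K$ classes by weighting example--class pairs. It was designed for both multi-class and multi-label data. \citet{Kegl13} obtained strong empirical results with the factorized rules
\[
\bm h(x)=\alpha\vv\varphi(x),\qquad \vv\in\{\pm1\}^K,\quad \varphi:\mathcal X\to\{\pm1\},
\]
which contain a single binary classifier. For a weight matrix $\mW$ and a label matrix $\mY$, fixing $\vv$ leaves a binary problem of total weight $\|(\mW\odot\mY)\vv\|_1$. \citet{Kegl14} asked whether this weight can be small for all $\vv$ at once. Let $\Wf_{n,K}$ be its minimax value over samples of $n$ examples with one label each. \citet{ZZXL24} proved $\Wf_{n,K}\ge\max\{1/n,1/\sqrt{2K}\}$, and \citet{ZX26} then found the exact value
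\begin{equation}\label{eq:ZX}
\Wf_{n,K}=C_{\min\{n+1,K\}},\qquad C_q=\frac{\bar q}{3\bar q-4},\qquad \bar q=2\lceil q/2\rceil .
\end{equation}
Under a $\delta$-weak learning condition, this gives an edge above $\delta/3$ and zero training error after about $18\log(nK)/\delta^2$ rounds. To our knowledge, this is the best existing guarantee for the algorithm.

That guarantee has two restrictions. It covers only one label per example. It also applies the weak learning condition to pseudo-labels, which can differ between two examples of the same class, so the base learner must be able to fit arbitrary labelings. The unfactorized algorithm needs only the $K$ one-against-all labelings.

This paper removes each restriction in turn, and computes the minimax value of the edge itself. For $s$ labels per example we obtain an exact formula for all $K$ and $s$. When $s$ is odd, the worst case over all $n$ and $K$ is \textbf{exactly}
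\[
\frac{\delta\mu_s}{2+\delta\mu_s},\qquad \mu_s=2^{1-s}\binom{s-1}{(s-1)/2}.
\]
Setting $\delta=1$ gives the minimax weight mass, and setting also $s=1$ gives the constant $1/3$. For one label per example, we then assume only that every set of at most $m$ classes can be weakly separated from the other classes. We again find the \textbf{exact} minimax edge. Its order is
\[
\delta\cdot\min\Bigl\{\frac mK,\ \delta+\frac1K\Bigr\}.
\]

Our lower bounds follow \citet{ZX26} in tracking the total weight $\rho$ of the positive labels. We use the constant classifier when $\rho$ is far from $1/2$, and a random vote vector otherwise. Most of the work lies in the upper bounds. With several labels, we must show that no biased vote vector beats both the constant and the balanced ones, and this requires a sharp inequality for the binomial distribution. With class splits, we construct a base class whose margins cancel as much as possible in every column.

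As a consequence, Factorized AdaBoost.MH fits data with at most $s$ labels per example in $O(s\log(nK)/\delta^2)$ rounds. For $s=1$, the constant $18$ drops to $2(2+\delta)^2$, which tends to $8$ as $\delta\to0$. If only the class splits are learnable, $O(\log(nK)/\delta^4)$ rounds suffice. If only the one-against-all splits are learnable, the exponential loss can decay more slowly than that of AdaBoost.MH by a factor of order $K^2$.

Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} outlines the arguments. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:related} discusses related works, and Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:other} contain the full proofs.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notations.} We write $[K]=\{1,\dots,K\}$, $\odot$ for the entrywise product, $\one$ for the all-one vector, $\one_V$ for the indicator vector of a set $V$, and $\one[\cdot]$ for the indicator of an event. For a nonempty $S\subseteq[K]$, $\bar v_S$ is the average of $v_j$ over $j\in S$, and $S^c=[K]\setminus S$. Logarithms are natural and $\sgn(0)=0$. Throughout, $K\ge2$ and $0<\delta\le1$.

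The sample consists of points $x_1,\dots,x_n$ with label sets $S_1,\dots,S_n\subseteq[K]$. The label matrix has $Y_{ij}=+1$ if $j\in S_i$ and $Y_{ij}=-1$ otherwise. It is \emph{one-hot} if every $S_i$ is a singleton $\{c_i\}$. A weight matrix $\mW\in\mathbb R^{n\times K}$ has nonnegative entries with sum $1$, and we put $\mA=\mW\odot\mY$.

We identify a binary classifier with its vector of values $\vphi\in\{\pm1\}^n$. The \emph{edge} of a pair $(\vv,\vphi)$ is $\vphi^\top\mA\vv$. A \emph{base class} is a set $\Hcal\subseteq\{\pm1\}^n$ that is closed under negation and contains $\one$. These two conventions ask nothing more of a weak learner: negating $\vphi$ is the same as negating $\vv$, and the constant classifier can be tried without any training. The best available edge is
\begin{equation}\label{eq:gstar}
\gamma^*=\gamma^*(\mW,\mY,\Hcal)\coloneqq\max_{\vphi\in\Hcal,\ \vv\in\{\pm1\}^K}\vphi^\top\mA\vv
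=\max_{\vg\in\conv\Hcal,\ \bm z\in[-1,1]^K}\vg^\top\mA\bm z ,
\end{equation}
where the last equality holds by bilinearity.

Factorized AdaBoost.MH starts from $\vf^{(0)}=0$. In round $t$ it uses the weights $W^{(t)}_{ij}\propto\exp(-Y_{ij}f^{(t-1)}_j(x_i))$, obtains a pair $(\vv^{(t)},\vphi^{(t)})$ with some edge $\gamma_t$, and sets
\begin{equation}\label{eq:step}
\vf^{(t)}=\vf^{(t-1)}+\alpha_t\vv^{(t)}\varphi^{(t)},\qquad \alpha_t=\frac12\log\frac{1+\gamma_t}{1-\gamma_t}.
\end{equation}
The usual product formula \citep{SS99} reads
\begin{equation}\label{eq:product}
\Rexp(\vf^{(T)})\coloneqq\frac1{nK}\sum_{i,j}e^{-Y_{ij}f^{(T)}_j(x_i)}=\prod_{t=1}^T\sqrt{1-\gamma_t^2}=\prod_{t=1}^T\frac1{\cosh\alpha_t}.
\end{equation}
If all $\gamma_t\ge\gamma>0$, then $\Rexp<1/(nK)$, and hence every entry of $\mY$ is predicted correctly, as soon as
\begin{equation}\label{eq:rounds}
T>\frac{2\log(nK)}{\gamma^2}.
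\end{equation}
Our upper bounds on the number of rounds apply to any base learner that attains the stated edge, in particular to one that maximizes the edge.

Call a labeling $\vu\in\{\pm1\}^n$ \emph{$\delta$-learnable} if, for every distribution $\bm w$ on $[n]$, some $\vphi\in\Hcal$ has $\sum_iw_iu_i\varphi_i\ge\delta$. By the minimax theorem, this holds if and only if
\begin{equation}\label{eq:margin}
\text{some }\vg\in\conv\Hcal\text{ satisfies }u_ig_i\ge\delta\text{ for all }i\in[n].
\end{equation}

\begin{assumption}[All labelings]\label{ass:all}
Every $\vu\in\{\pm1\}^n$ is $\delta$-learnable.
\end{assumption}

Taking for $\vu$ the signs of $\mA\vv$, and for $\bm w$ the normalized absolute values, gives
\begin{equation}\label{eq:mass}
\gamma^*\ge\delta\max_{\vv\in\{\pm1\}^K}\|\mA\vv\|_1 .
\end{equation}
This is how \citet{ZZXL24} and \citet{ZX26} use weak learning, and our lower bounds use Assumption~\ref{ass:all} only through \eqref{eq:mass}. The assumption is strong. For a base class of VC dimension $d$, it forces $\delta=O(\sqrt{d/n})$ \citep{CLZ26}. We therefore also study a condition that involves only the true classes.

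\begin{assumption}[Class splits of size at most $m$]\label{ass:split}
Let $1\le m\le K/2$. The matrix $\mY$ is one-hot, and for every $V\subseteq[K]$ with $1\le|V|\le m$, the labeling that equals $+1$ exactly when $c_i\in V$ is $\delta$-learnable.
\end{assumption}

The case $m=1$ is the one-against-all condition, which already gives the unfactorized algorithm an edge of $\delta$. The case $m=\lfloor K/2\rfloor$ covers all splits. Here $\delta$ need not decrease with $n$. For example, if the classes are $K$ disjoint intervals of the line, then every split is a sum of at most $K$ stumps and constants, so $\delta=1/K$ works for every $n$.

For $1\le s\le K-1$ and $1\le m\le K/2$, we study three minimax quantities:
\begin{align*}
\Wf_{n,K,s}&\coloneqq\min\bigl\{\textstyle\max_{\vv}\|\mA\vv\|_1:\ |S_i|=s\text{ for all }i\in[n]\bigr\},\\
\Gf_{K,s}(\delta)&\coloneqq\inf\bigl\{\gamma^*:\ |S_i|=s\text{ for all }i,\text{ and Assumption~\ref{ass:all} holds}\bigr\},\\
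\Sf_{K,m}(\delta)&\coloneqq\inf\bigl\{\gamma^*:\ \text{Assumption~\ref{ass:split} holds}\bigr\}.
\end{align*}
The minimum is over $\mW$ and $\mY$, and the infima are over $n$, $\mW$, $\mY$ and $\Hcal$. The quantity in \eqref{eq:ZX} is $\Wf_{n,K,1}$.

\section{Main Theorems}\label{sec:main}

We first reduce $\Gf_{K,s}$ to a problem in one variable, then evaluate it, and then turn to $\Sf_{K,m}$. Let $S$ be a uniformly random $s$-subset of $[K]$, and define
\begin{equation}\label{eq:F}
F_{K,s}(\rho)\coloneqq\max_{\vv\in\{\pm1\}^K}\E_S\bigl|\rho\,\bar v_S-(1-\rho)\,\bar v_{S^c}\bigr|,\qquad 0\le\rho\le1 .
\end{equation}
The expectation depends only on the number of positive entries of $\vv$. So $F_{K,s}$ is a maximum of $K+1$ hypergeometric sums, each with at most $s+1$ terms.

\begin{theorem}[Exact Value of $\Gf_{K,s}$]\label{thm:exact}
For all $1\le s\le K-1$,
\[
\Gf_{K,s}(\delta)=\min_{0\le\rho\le1}\max\bigl\{|1-2\rho|,\ \delta F_{K,s}(\rho)\bigr\}.
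\]
Moreover, $\Wf_{n,K,s}\ge\Gf_{K,s}(1)$ for all $n$, with equality when $n\ge\binom Ks$.
\end{theorem}

\begin{theorem}[One Label]\label{thm:one}
For $q\ge2$ and $\bar q=2\lceil q/2\rceil$, let
\[
C_q(\delta)\coloneqq\frac{\delta\bar q}{2(\bar q-1)+\delta(\bar q-2)}\ >\ \frac{\delta}{2+\delta}.
\]
Then $\Gf_{K,1}(\delta)=C_K(\delta)$. Under Assumption~\ref{ass:all}, every one-hot instance with $n$ examples has $\gamma^*\ge C_{\min\{n+1,K\}}(\delta)$.
\end{theorem}

Note that $C_q(1)=C_q$. Whenever $q\ge3$ and $\delta<1$, $C_q(\delta)$ is strictly larger than the edge $\delta C_q$ given by \eqref{eq:ZX} and \eqref{eq:mass}. For general $s$, the answer involves
\[
\mu_s\coloneqq\E\Bigl|\frac{\xi_1+\dots+\xi_s}{s}\Bigr|,\qquad \xi_1,\dots,\xi_s\text{ independent uniform signs}.
\]

\begin{theorem}[Dimension-Free Value for $s$ Labels]\label{thm:multi}
Let $s\ge1$. Under Assumption~\ref{ass:all}, every instance with at most $s$ labels per example has
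\begin{equation}\label{eq:multi-lower}
\gamma^*\ge\frac{\delta\mu_s}{2+\delta\mu_s}.
\end{equation}
If $s'$ is the largest odd integer with $s'\le s$, then for all $K>s$,
\begin{equation}\label{eq:multi-upper}
\Gf_{K,s}(\delta)\le\frac{\delta\mu_{s'}}{2+\delta\mu_{s'}}+\frac{2s^2}{K}.
\end{equation}
In particular, for every odd $s$,
\[
\inf_{K>s}\Gf_{K,s}(\delta)=\frac{\delta\mu_s}{2+\delta\mu_s},\qquad \inf_{n\ge1,\,K>s}\Wf_{n,K,s}=\frac{\mu_s}{2+\mu_s}.
\]
\end{theorem}

We recall the following classical facts.

\begin{proposition}[Properties of $\mu_s$]\label{prop:mu}
The sequence $\mu_s$ is non-increasing, and:
\begin{enumerate}
\item For odd $s$, $\mu_s=2^{1-s}\binom{s-1}{(s-1)/2}$. For even $s$, $\mu_s=\mu_{s+1}=\frac{s-1}{s}\mu_{s-1}$.
\item Along odd $s$, the sequence $s\mu_s^2$ decreases to $2/\pi$.
\end{enumerate}
\end{proposition}

\begin{remark}
For $s=1,3,5,7$, the infimum of $\Wf_{n,K,s}$ is $\frac13,\frac15,\frac3{19},\frac5{37}$. For even $s$, Theorem~\ref{thm:multi} locates it within a factor $s/(s-1)$, so it is $(1+o(1))/\sqrt{2\pi s}$ along all $s$. The order $s^{-1/2}$ also follows from known results on Euclidean margins, but those lose a constant factor (see Appendix~\ref{app:related}).
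\end{remark}

We now replace Assumption~\ref{ass:all} by Assumption~\ref{ass:split}. Define
\[
\pi_k\coloneqq\frac{k(k-1)}{K(K-1)},\qquad \Phi(x,y)\coloneqq\frac{2\delta x-(1+\delta)y}{2+(1+\delta)y}.
\]

\begin{theorem}[Exact Value of $\Sf_{K,m}$]\label{thm:split}
For all $1\le m\le K/2$,
\begin{equation}\label{eq:split}
\Sf_{K,m}(\delta)=\max\Bigl\{\Phi(1,\pi_m+\pi_{K-m}),\ \max_{1\le k\le m}\Phi(k/K,\pi_k)\Bigr\}.
\end{equation}
\end{theorem}

\begin{proposition}[Properties of $\Sf_{K,m}$]\label{prop:split}
Let $\kappa=\min\{m/K,\ \delta+1/K\}$.
\begin{enumerate}
\item $\delta\kappa/10\le\Sf_{K,m}(\delta)\le2\delta\kappa$.
\item If $m=\lfloor K/2\rfloor$, then $\Sf_{K,m}(\delta)\ge\delta^2/5$ and $\Sf_{K,m}(1)=C_K$.
\end{enumerate}
\end{proposition}

We now compare the resulting numbers of rounds. By \eqref{eq:rounds}, the training error is zero once $T$ exceeds $\log(nK)/\delta^2$ times the factor in the following table.
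\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcc}
\hline
Labels per example & Learnable labelings & \citet{ZX26} & This paper\\
\hline
one & all & $18$ & $2(2+\delta)^2$\\
at most $s$ & all & not covered & $2(2/\mu_s+\delta)^2\sim4\pi s$\\
one & all class splits & not covered & $50/\delta^2$\\
one & one-against-all & not covered & $2K^2$\\
\hline
\end{tabular}
\end{center}
The last row uses $\Phi(1/K,0)=\delta/K$. The gain in the first row comes from the constant classifier, whose edge is not discounted by $\delta$. The larger factors in the last two rows cannot be avoided for the exponential loss.

\begin{theorem}[Lower Bound on the Number of Rounds]\label{thm:converse}
Suppose that $\Gamma\coloneqq\Sf_{K,m}(\delta)\le1/4$. For every sufficiently large multiple $n$ of $K^2$, there are $\mY$ and $\Hcal$ satisfying Assumption~\ref{ass:split} with the following property. However the pairs in \eqref{eq:step} are chosen, $\Rexp(\vf^{(T)})\le1/(nK)$ implies
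\[
T\ge\frac{\log(nK)}{32\,\Gamma^2}.
\]
\end{theorem}

Together with \eqref{eq:rounds}, this determines the worst-case number of rounds needed to reach that loss for large $n$. It is $\Theta(K^2\log(nK)/\delta^2)$ under the one-against-all condition with $K\ge8$. It is $\Theta(\log(nK)/\delta^4)$ when all splits are learnable and $1/K\le\delta\le1/4$.

\section{Proof Sketch}\label{sec:sketch}

For given $\mW$ and $\mY$, let $\rho=\sum_i\sum_{j\in S_i}W_{ij}$ be the total weight of the positive labels. The lower bounds combine three lemmas.

\begin{lemma}[Constant Classifier]\label{lem:const}
Every instance has $\gamma^*\ge|1-2\rho|$.
\end{lemma}

So a small edge forces $\rho$ to be close to $1/2$. In that case a random vote vector does well.

\begin{lemma}[Random Vote Vectors]\label{lem:votes}
If all $|S_i|=s$, then $\max_{\vv}\|\mA\vv\|_1\ge F_{K,s}(\rho)$. If all $|S_i|\le s$, then $\max_{\vv}\|\mA\vv\|_1\ge\mu_s\rho$.
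\end{lemma}

Under Assumption~\ref{ass:split}, inequality \eqref{eq:mass} is not available. We instead take a mixture of classifiers that separates a random set $V$ from the other classes, and let it vote on the columns in $V$. It gains at least $\delta$ on every pair $(i,j)$ with $j\in V$, except when $c_i$ and $j$ are distinct members of $V$. If $V$ has density $p$, the gain is about $\delta p$ and the loss is at most about $p^2$. This explains the order $\delta^2$.

\begin{lemma}[Random Splits]\label{lem:splits}
Under Assumption~\ref{ass:split}, let $1\le k\le m$, and let $(x,y)$ be either $(k/K,\pi_k)$ or $(1,\pi_k+\pi_{K-k})$. Then $\gamma^*\ge\delta x-(1+\delta)(1-\rho)y$.
\end{lemma}

For the upper bounds, we design real-valued classifiers on a small symmetric instance, and turn them into binary classifiers by copying rows and rounding. To prove \eqref{eq:multi-upper}, we must also bound the expectation in \eqref{eq:F} for vote vectors of every mean $\beta$. As $K\to\infty$, this becomes the following inequality, which is the main technical step.

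\begin{lemma}[Binomial Inequality]\label{lem:binomial}
Let $s$ be odd, and let $\bar\xi_s$ be the average of $s$ independent signs with common mean $\beta\in[-1,1]$. For all $\theta\in[0,1]$,
\[
\E\bigl|\bar\xi_s-(1+\theta\mu_s)\beta\bigr|\le\mu_s .
\]
\end{lemma}

For $\theta=1$, equality holds both at $\beta=0$ and at $\beta=\pm1$, so the proof cannot afford to lose any constant. We rewrite the inequality as a lower bound on a generating function and apply Jensen's inequality under a tilted binomial law. What remains is the error of a midpoint rule, and we show that the skewness of the binomial law compensates for it.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax edge of Factorized AdaBoost.MH for multi-label data, and for base classes that can learn only splits of the classes. The edge stays bounded away from zero, uniformly in $n$ and $K$, for any fixed number of labels under Assumption~\ref{ass:all}. The same holds for one label when all class splits are learnable, but it fails under the one-against-all condition. Some questions remain open. For $s\ge2$, we evaluated the formula of Theorem~\ref{thm:exact} in closed form only for odd $s$ and $K\to\infty$, and we did not determine $\Wf_{n,K,s}$ for $n<\binom Ks$. Also, the optimality of our edge bounds does not by itself imply that the constants in the round bounds are optimal.

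\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(2021)]{AGHM21} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran. Boosting simple learners. In \emph{STOC}, 2021.
\bibitem[Bangachev et~al.(2026)]{BBKP26} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem[Cover and Thomas(2006)]{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[da~Cunha et~al.(2026)]{CLZ26} A.~da~Cunha, K.~G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem[Diaconis and Zabell(1991)]{DZ91} P.~Diaconis and S.~Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statistical Science}, 6, 1991.
\bibitem[Forster et~al.(2003)]{FSSS03} J.~Forster, N.~Schmitt, H.~U. Simon, and T.~Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning}, 51:263--281, 2003.
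\bibitem[Guruswami and Sahai(1999)]{GS99} V.~Guruswami and A.~Sahai. Multiclass learning, boosting, and error-correcting codes. In \emph{COLT}, 1999.
\bibitem[Jogdeo and Samuels(1968)]{JS68} K.~Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Annals of Mathematical Statistics}, 39, 1968.
\bibitem[K\'egl(2013)]{Kegl13} B.~K\'egl. The return of AdaBoost.MH: multi-class Hamming trees. arXiv:1312.6086, 2013.
\bibitem[K\'egl(2014)]{Kegl14} B.~K\'egl. Open problem: a (missing) boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. In \emph{COLT}, pages 1268--1275, 2014.
\bibitem[Linial and Shraibman(2009)]{LS09} N.~Linial and A.~Shraibman. Learning complexity vs communication complexity. \emph{Combinatorics, Probability and Computing}, 18, 2009.
\bibitem[Madow(1949)]{Madow49} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20, 1949.
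\bibitem[Mukherjee and Schapire(2013)]{MS13} I.~Mukherjee and R.~E. Schapire. A theory of multiclass boosting. \emph{Journal of Machine Learning Research}, 14, 2013.
\bibitem[Schapire(1997)]{Schapire97} R.~E. Schapire. Using output codes to boost multiclass learning problems. In \emph{ICML}, pages 313--321, 1997.
\bibitem[Schapire and Freund(2012)]{SF12} R.~E. Schapire and Y.~Freund. \emph{Boosting: Foundations and Algorithms}. MIT Press, 2012.
\bibitem[Schapire and Singer(1999)]{SS99} R.~E. Schapire and Y.~Singer. Improved boosting algorithms using confidence-rated predictions. \emph{Machine Learning}, 37, 1999.
\bibitem[Zou and Xu(2026)]{ZX26} X.~Zou and J.~Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.
\bibitem[Zou et~al.(2024)]{ZZXL24} X.~Zou, Z.~Zhou, J.~Xu, and W.~Liu. A boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. In \emph{NeurIPS}, 2024.
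\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{Weak learning conditions.}
Assumption~\ref{ass:all} says that the base class $\delta$-interpolates the sample, a notion introduced by \citet{AGHM21} and studied further by \citet{CLZ26}. \citet{MS13} compare multi-class weak learning conditions by minimax duality, and show that the condition behind AdaBoost.MH is stronger than boosting requires. Theorem~\ref{thm:split} is a quantitative comparison of this kind for factorized rules.

\paragraph{Boosting with output codes.}
The algorithms of \citet{Schapire97} and \citet{GS99} train one binary classifier per round on a split of the classes, and the idea of choosing that split at random comes from this line of work. When all splits are learnable, output-code boosting needs only $O(\log(nK)/\delta^2)$ rounds. It uses a different loss, which asks only that the true class have the largest score. AdaBoost.MH asks that every score have the correct sign, and Theorem~\ref{thm:converse} measures what this costs.

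\paragraph{Margins of sign matrices.}
For fixed $\mY$, the value $\min_{\mW}\max_{\vv}\|\mA\vv\|_1$ is a form of the discrepancy of $\mY$. By \citet{LS09}, it is within a constant factor of the best margin of a Euclidean embedding of $\mY$. \citet{FSSS03} showed that this margin is $K/(3K-4)$ for $K$ singletons. For all $s$-subsets with $s=o(K)$, \citet{BBKP26} showed that it is $(1+o(1))/(2\sqrt s)$, using the weights of Appendix~\ref{app:upper-exact} with $\rho=1/2$. These results give the order of $\inf_{n,K}\Wf_{n,K,s}$, but neither its value nor its leading constant.

\paragraph{Convergence of Factorized AdaBoost.MH.}
The reduction to a weighted binary problem is due to \citet{Kegl14}, and the minimax formulation to \citet{ZZXL24}. The closest work is that of \citet{ZX26}. We take from it the parameter $\rho$, the balancing of two lower bounds, the symmetric hard instance for $s=1$, and the merging of unused classes. At $\delta=1$, Theorem~\ref{thm:one} is their result.

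\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Lower Bounds in Theorems~\ref{thm:exact} and~\ref{thm:multi}}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Take $\vphi=\one$ and $\vv=\pm\one$, and note that $\one^\top\mA\one=2\rho-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:votes}]
Put $P_i=\sum_{j\in S_i}W_{ij}$ and $N_i=\sum_{j\notin S_i}W_{ij}$, so that $\sum_iP_i=\rho$ and $\sum_iN_i=1-\rho$.

Suppose first that all $|S_i|=s$. Fix $\vv$, and let $\vv'$ be a uniformly random rearrangement of its entries. Given $\bar v'_{S_i}$, which determines $\bar v'_{S_i^c}$, the entries of $\vv'$ are exchangeable within $S_i$ and within $S_i^c$. Hence
\[
\E\bigl[(\mA\vv')_i\bigm|\bar v'_{S_i}\bigr]=P_i\bar v'_{S_i}-N_i\bar v'_{S_i^c}.
\]
The pair $(\bar v'_{S_i},\bar v'_{S_i^c})$ has the same law as $(\bar v_S,\bar v_{S^c})$ for a uniform $s$-subset $S$. Jensen's inequality and the triangle inequality give
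\[
\E\|\mA\vv'\|_1\ge\sum_i\E_S\bigl|P_i\bar v_S-N_i\bar v_{S^c}\bigr|\ge\E_S\bigl|\rho\bar v_S-(1-\rho)\bar v_{S^c}\bigr|.
\]
Maximizing over $\vv$ proves the first claim.

Now suppose that all $|S_i|\le s$. Let $\vv$ be uniform on $\{\pm1\}^K$ and let $\zeta_i=\sgn(\sum_{j\in S_i}v_j)$. For $j\in S_i$, symmetry gives $\E[\zeta_iv_j]=\mu_{|S_i|}\ge\mu_s$. For $j\notin S_i$, independence gives $\E[\zeta_iv_j]=0$. Thus $\E|(\mA\vv)_i|\ge\E[\zeta_i(\mA\vv)_i]\ge\mu_sP_i$, and we sum over $i$.
\end{proof}

The two lemmas and \eqref{eq:mass} give $\gamma^*\ge\max\{|1-2\rho|,\delta F_{K,s}(\rho)\}$, which is the lower bound on $\Gf_{K,s}$ in Theorem~\ref{thm:exact}. Lemma~\ref{lem:votes} also gives $\Wf_{n,K,s}\ge\min_\rho F_{K,s}(\rho)$. This minimum equals the formula of Theorem~\ref{thm:exact} at $\delta=1$, since the choice $\vv=\one$ shows that $F_{K,s}(\rho)\ge|1-2\rho|$.

If all $|S_i|\le s$, the same lemmas give $\gamma^*\ge\delta\mu_s\rho\ge\delta\mu_s(1-\gamma^*)/2$. This rearranges to \eqref{eq:multi-lower}.

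\subsection{Lower Bound in Theorem~\ref{thm:split}}

\begin{proof}[Proof of Lemma~\ref{lem:splits}]
Let $V$ have size $k$ or $K-k$. By \eqref{eq:margin} and closure under negation, there is $\vg_V\in\conv\Hcal$ whose $i$-th entry is at least $\delta$ if $c_i\in V$, and at most $-\delta$ otherwise. We choose these vectors so that $\vg_{V^c}=-\vg_V$.

Let $j\in V$. The product $Y_{ij}(\vg_V)_i$ is at least $\delta$ if $c_i=j$ or $c_i\notin V$, and it is at least $-1$ otherwise. Therefore
\begin{equation}\label{eq:U}
U(V)\coloneqq\vg_V^\top\mA\one_V\ge\delta\sum_{i,j}W_{ij}\one[j\in V]-(1+\delta)\sum_i\sum_{j\ne c_i}W_{ij}\one[j\in V,\ c_i\in V].
\end{equation}
For a uniformly random set $V$ of size $l\in\{k,K-k\}$, this gives
\[
\E\,U(V)\ge\delta l/K-(1+\delta)(1-\rho)\pi_l .
\]
Taking $\bm z=\one_V$ and $\bm z=\one_V-\one_{V^c}$ in \eqref{eq:gstar} gives $\gamma^*\ge U(V)$ and $\gamma^*\ge U(V)+U(V^c)$. Averaging over the sets of size $k$ proves both claims.
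\end{proof}

For $y\ge0$, the definition of $\Phi$ means that
\begin{equation}\label{eq:Phi}
\gamma\ge\Phi(x,y)\iff\gamma\ge\delta x-(1+\delta)\frac{1+\gamma}{2}\,y .
\end{equation}
Lemma~\ref{lem:const} gives $1-\rho\le(1+\gamma^*)/2$. So $\gamma^*\ge\Phi(x,y)$ for every pair $(x,y)$ in Lemma~\ref{lem:splits}, which proves the lower bound in \eqref{eq:split}.

\section{Proof of the Upper Bounds}\label{app:upper}

We first show how to realize real-valued classifiers by a base class. Let $(\mW^0,\mY^0)$ have $n_0$ rows, and put $\mA^0=\mW^0\odot\mY^0$. Its \emph{$L$-fold copy} $(\mW,\mY)$ replaces each row by a block of $L$ distinct examples, each with the same labels and $1/L$ of the weights. For $\vg\in[-1,1]^{n_0L}$, let $\hat\vg\in[-1,1]^{n_0}$ be the vector of block averages.

\begin{lemma}[Rounding]\label{lem:round}
Let $\Gcal\subseteq[-1,1]^{n_0}$ be closed under negation and contain $\one$. There is a base class $\Hcal$ on the $L$-fold copy such that $\conv\Hcal$ contains every $\vg\in[-1,1]^{n_0L}$ with $\hat\vg\in\Gcal$, and
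\[
\gamma^*(\mW,\mY,\Hcal)\le\sup_{\bm b\in\Gcal}\|\bm b^\top\mA^0\|_1+\frac2L .
\]
\end{lemma}

\begin{proof}
Let $\Hcal$ consist of all sign vectors $\vphi$ with $\|\hat\vphi-\bm b\|_\infty\le2/L$ for some $\bm b\in\Gcal$. We have $\vphi^\top\mA=\hat\vphi^\top\mA^0$, and the absolute values of the entries of $\mA^0$ sum to $1$. This gives the bound on $\gamma^*$.

For the other claim we use systematic sampling \citep{Madow49}. Let $g_1,\dots,g_L$ be the entries of $\vg$ in one block. Put $\sigma_l=\sum_{h\le l}(1+g_h)/2$ with $\sigma_0=0$, and let $\tau$ be uniform on $[0,1)$. Define
\[
\varphi_l=2\bigl(\lfloor\tau+\sigma_l\rfloor-\lfloor\tau+\sigma_{l-1}\rfloor\bigr)-1\in\{\pm1\}.
\]
Then $\E\varphi_l=g_l$, and telescoping gives $|\sum_l\varphi_l-\sum_lg_l|\le2$. Doing this in every block produces a random element of $\Hcal$ with mean $\vg$.
\end{proof}

\subsection{Upper Bound in Theorem~\ref{thm:exact}}\label{app:upper-exact}

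Fix $\rho\in[0,1]$. Take one row for each $s$-subset $S$, with label set $S$ and weights
\[
W^0_{Sj}=\binom Ks^{-1}\cdot\begin{cases}\rho/s,&j\in S,\\ (1-\rho)/(K-s),&j\notin S.\end{cases}
\]
Then $\max_{\vv}\|\mA^0\vv\|_1=F_{K,s}(\rho)$. Adding rows of weight zero shows that $\Wf_{n,K,s}\le F_{K,s}(\rho)$ for all $n\ge\binom Ks$.

By symmetry, every column of $\mA^0$ sums to $(2\rho-1)/K$, so $\|\one^\top\mA^0\|_1=|1-2\rho|$. Apply Lemma~\ref{lem:round} with $\Gcal=[-\delta,\delta]^{n_0}\cup\{\pm\one\}$. For every labeling $\vu$ of the copy we get $\delta\vu\in\conv\Hcal$, so Assumption~\ref{ass:all} holds. Moreover,
\[
\gamma^*\le\max\{|1-2\rho|,\ \delta F_{K,s}(\rho)\}+2/L .
\]
Letting $L\to\infty$ and minimizing over $\rho$ completes the proof of Theorem~\ref{thm:exact}.

\subsection{Upper Bound in Theorem~\ref{thm:multi}}

We begin with the generating-function form of Lemma~\ref{lem:binomial}. Step~2 below compares binomial tails at consecutive thresholds, in the spirit of \citet{JS68}. The only external estimate we use is the standard bound \citep[Lemma~17.5.1]{CT06}
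\begin{equation}\label{eq:stirling}
\binom{j+c}{j}\Bigl(\frac j{j+c}\Bigr)^j\Bigl(\frac c{j+c}\Bigr)^c\ge\sqrt{\frac{j+c}{8jc}}\qquad\text{for integers }j,c\ge1 .
\end{equation}

\begin{lemma}[Generating Function]\label{lem:gf}
Let $s$ be odd, $a\in[s]$ and $D_a(j)=j-a+\one[j\ge a]$. For every $\omega>0$,
\[
\Psi_a(\omega)\coloneqq\sum_{j=0}^s\binom sj\omega^{D_a(j)}\ge\frac2{\mu_s}\binom{s-1}{a-1}.
\]
\end{lemma}

\begin{proof}
Since $D_{s+1-a}(s-j)=-D_a(j)$, the claim is unchanged under $(a,\omega)\mapsto(s+1-a,1/\omega)$. So assume $a\ge a_0\coloneqq(s+1)/2$.

\medskip\noindent\emph{Step 1: change of measure.}
For $0<y<s$, put
\[
G_a(y)=\Prob[\Bin(s,y/s)\ge a],\qquad \ell(y)=\log\frac{y}{s-y}.
\]
Differentiation gives $G_a'(y)=\Prob[\Bin(s-1,y/s)=a-1]$. The function $y+G_a(y)$ increases from $0$ to $s+1$, so there is a unique $y_a\in(0,s)$ with $y_a+G_a(y_a)=a$.

Let $Q$ and $P$ be the laws $\Bin(s,y_a/s)$ and $\Bin(s,1/2)$. The choice of $y_a$ means that $\E_QD_a=0$. The relative entropy $\E_Q\log(Q/P)$ equals $\int_{s/2}^{y_a}\ell$. Jensen's inequality therefore gives
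\[
2^{-s}\Psi_a(\omega)=\E_Q\bigl[\omega^{D_a}P/Q\bigr]\ge\exp\Bigl(-\int_{s/2}^{y_a}\ell\Bigr).
\]
On the other hand, by Proposition~\ref{prop:mu},
\[
2^{-s}\frac2{\mu_s}\binom{s-1}{a-1}=\binom{s-1}{a-1}\Big/\binom{s-1}{a_0-1}=\exp\Bigl(-\sum_{j=a_0}^{a-1}\ell(j)\Bigr).
\]
So it suffices to prove
\begin{equation}\label{eq:goal}
\int_{s/2}^{y_a}\ell\le\sum_{j=a_0}^{a-1}\ell(j).
\end{equation}
For $a=a_0$, we have $G_{a_0}(s/2)=1/2$. Hence $y_{a_0}=s/2$, and both sides vanish. Steps 2 and 3 prove \eqref{eq:goal} for $a_0<a\le s-1$. Step 4 treats $a=s\ge3$ directly.

\medskip\noindent\emph{Step 2: one threshold at a time.}
For $a_0\le j\le s-2$, put $c=s-j$ and $\nu=jc/s$, so that $j>c\ge2$ and $1/\nu=1/j+1/c$. Define
\[
r_j=\int_{j-1/2}^{j+1/2}\ell-\ell(j),\qquad \eta_j=G_{j+1}(j+\tfrac12)-G_j(j-\tfrac12).
\]
We claim that
\begin{equation}\label{eq:local}
\eta_j>0\qquad\text{and}\qquad r_j\le\tfrac23\,\eta_j\,\ell(j+\tfrac16).
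\end{equation}
First, $\log x\le x-1$ and $1-u^2/c^2\ge15/16$ for $0\le u\le1/2$ give
\begin{equation}\label{eq:r}
r_j=\int_0^{1/2}\log\frac{1-u^2/j^2}{1-u^2/c^2}\,du\le\frac{16}{15}\cdot\frac1{24}\Bigl(\frac1{c^2}-\frac1{j^2}\Bigr)=\frac{2(j-c)}{45\,s\nu^2}.
\end{equation}
Next, let $B=G_j(j)-G_{j+1}(j)=\binom sj(j/s)^j(c/s)^c$. The formula for the derivatives gives $G_{j+1}'(j+u)=Bh_+(u)$ and $G_j'(j-u)=Bh_-(u)$, where
\[
h_+(u)=\Bigl(1+\frac uj\Bigr)^j\Bigl(1-\frac uc\Bigr)^{c-1},\qquad h_-(u)=\Bigl(1-\frac uj\Bigr)^{j-1}\Bigl(1+\frac uc\Bigr)^c .
\]
Consequently,
\[
\eta_j=B\int_0^{1/2}(h_++h_--2)\,du\ge B\int_0^{1/2}\log(h_+h_-)\,du .
\]
The product $h_+h_-$ equals $\prod_{d\in\{j,c\}}(1+u/d)(1-u^2/d^2)^{d-1}$. By $\log(1+x)\ge x-x^2/2$ and $\log(1-x)\ge-x/(1-x)$, the logarithm of the factor indexed by $d$ is at least
\[
\frac ud-\frac{u^2}{2d^2}-\frac{(d-1)u^2}{d^2-u^2}\ge\frac ud-u^2\Bigl(\frac1{2d^2}+\frac1{d+1}\Bigr)\ge\frac{u-u^2}{d}.
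\]
Since $\int_0^{1/2}(u-u^2)\,du=1/12$, the bound \eqref{eq:stirling} yields
\[
\eta_j\ge\frac{B}{12\nu}\ge\frac1{12\nu\sqrt{8\nu}}>0 .
\]
Also $\ell(y)=2\operatorname{artanh}((2y-s)/s)\ge2(2y-s)/s$ for $y\ge s/2$. Hence
\[
\tfrac23\,\eta_j\,\ell(j+\tfrac16)\ge\frac{j-c+1/3}{9\,s\nu\sqrt{8\nu}} .
\]
Comparing this with \eqref{eq:r}, we see that \eqref{eq:local} follows from
\[
\Bigl(\frac{j-c+1/3}{j-c}\Bigr)^2\nu\ge\frac{32}{25}.
\]
If $j\ge4$, this holds because $\nu\ge4/3$. Otherwise $(j,c)=(3,2)$, and the left side is $32/15$. This proves \eqref{eq:local}.

\medskip\noindent\emph{Step 3: summation.}
Let $a_0<a\le s-1$. Telescoping gives
\[
\eta\coloneqq\sum_{j=a_0}^{a-1}\eta_j=G_a(a-\tfrac12)-\tfrac12\in(0,\tfrac12].
\]
Any atom $p_i$ of a law $\Bin(N,p)$ with $1\le i\le N-1$ is at most $1/2$, because
\[
p_{i-1}+p_{i+1}\ge2\sqrt{p_{i-1}p_{i+1}}=2p_i\sqrt{\frac{i(N-i)}{(i+1)(N-i+1)}}\ge p_i .
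\]
As $1\le a-1\le s-2$, the function $y+G_a(y)-a$ thus has derivative in $[1,3/2]$. It equals $\eta$ at $a-1/2$ and vanishes at $y_a$, so
\[
s/2<a-1\le y_a\le a-\tfrac12-\tfrac23\eta .
\]
The function $\ell$ is nonnegative and increasing on $[s/2,s)$. Integrating only over the last $\frac23\eta\le\frac13$ of the interval, and then using \eqref{eq:local}, we get
\[
\int_{y_a}^{a-1/2}\ell\ge\tfrac23\,\eta\,\ell(a-\tfrac56)\ge\sum_{j=a_0}^{a-1}\tfrac23\,\eta_j\,\ell(j+\tfrac16)\ge\sum_{j=a_0}^{a-1}r_j=\int_{s/2}^{a-1/2}\ell-\sum_{j=a_0}^{a-1}\ell(j).
\]
This is \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: the case $a=s\ge3$.}
Here $\Psi_s(\omega)\ge\omega+s/\omega+\binom s2/\omega^2$, and the required lower bound is $2/\mu_s$. For $s=3$, the tangent-line bounds $1/\omega\ge1-\omega/4$ and $1/\omega^2\ge1/3-2\omega/27$ give
\[
\Psi_3(\omega)\ge4+\omega/36>4=2/\mu_3 .
\]
For $s\ge5$, write $\omega=w\sqrt s$ and note that $(s-1)/(2\sqrt s)\ge2/\sqrt5>8/9$. The tangent-line bounds $1/w\ge4/3-4w/9$ and $1/w^2\ge4/3-16w/27$ give
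\[
\frac{\Psi_s(\omega)}{\sqrt s}\ge w+\frac1w+\frac8{9w^2}\ge\frac{68}{27}+\frac{7w}{243}>\sqrt{2\pi}.
\]
Finally, $\sqrt{2\pi s}\ge2/\mu_s$ by Proposition~\ref{prop:mu}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
The left side is convex in $\theta$ and continuous in $\beta$. We may therefore assume that $\theta\in\{0,1\}$ and $p\coloneqq(1+\beta)/2\in(0,1)$. Let $X\sim\Bin(s,p)$ count the positive signs. The expression inside the absolute value increases with $X$. So for some $a\in\{0,\dots,s+1\}$, the sign $\zeta=2\cdot\one[X\ge a]-1$ satisfies
\[
\E\bigl|\bar\xi_s-(1+\theta\mu_s)\beta\bigr|=\E[\zeta(\xi_1-\beta)]-\theta\mu_s\beta\,\E\zeta .
\]
If $\zeta$ is constant, this is at most $\mu_s$. Otherwise $a\in[s]$, and we put $b=s+1-a$. Changing $\xi_1$ changes $\zeta$ exactly when $a-1$ of the other signs are positive. This gives de Moivre's identity \citep[see][]{DZ91}
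\[
\E[\zeta(\xi_1-\beta)]=4\binom{s-1}{a-1}p^a(1-p)^b\eqqcolon I .
\]
We must show that $I\le\mu_s(1+\theta\beta\,\E\zeta)$.

Let $\theta=0$. Maximizing over $p$ gives
\[
I\le\frac{4\,(s-1)!}{(s+1)^{s+1}}\,\tau_a\tau_b,\qquad \tau_a=\frac{a^a}{(a-1)!}.
\]
The ratio $\tau_{a+1}/\tau_a=(1+1/a)^{a+1}$ is decreasing. So for $a+b=s+1$, the product $\tau_a\tau_b$ is largest at $a=b$, where the bound equals $\mu_s$.

Let $\theta=1$. Then
\[
1+\beta\,\E\zeta=2p\,\Prob[X\ge a]+2(1-p)\,\Prob[X<a]=2p^a(1-p)^b\,\Psi_a\Bigl(\frac p{1-p}\Bigr),
\]
which is at least $I/\mu_s$ by Lemma~\ref{lem:gf}.
\end{proof}

We now prove \eqref{eq:multi-upper}. Put $\mu=\mu_{s'}$ and $\rho=1/(2+\delta\mu)$, so that $1-2\rho=\delta\mu\rho$ and $1-\rho=(1+\delta\mu)\rho$. Let $\vv$ be a vote vector whose entries have average $\beta$. Then
\[
|\bar v_{S^c}-\beta|=\frac sK\,|\bar v_S-\bar v_{S^c}|\le\frac{2s}K .
\]
Drawing $s$ coordinates with replacement and without replacement can be coupled so that the draws differ with probability at most $\binom s2/K$. As $|\rho x-(1-\rho)\beta|\in[0,1]$ for $|x|\le1$, it follows that
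\[
\E_S\bigl|\rho\bar v_S-(1-\rho)\bar v_{S^c}\bigr|\le\rho\,\E\bigl|\bar\xi_s-(1+\delta\mu)\beta\bigr|+\frac{2s+\binom s2}{K},
\]
where the $\xi_i$ are independent signs of mean $\beta$. Since $\bar\xi_s=\E[\bar\xi_{s'}\mid\bar\xi_s]$, replacing $\bar\xi_s$ by $\bar\xi_{s'}$ can only increase the expectation on the right. Lemma~\ref{lem:binomial} with $\theta=\delta$ now gives $F_{K,s}(\rho)\le\mu\rho+2s^2/K$, and Theorem~\ref{thm:exact} gives \eqref{eq:multi-upper}. For odd $s$ we have $s'=s$, and the two infima follow from \eqref{eq:multi-lower}, \eqref{eq:multi-upper} and Theorem~\ref{thm:exact} by letting $K\to\infty$.

\subsection{Upper Bound in Theorem~\ref{thm:split}}\label{app:upper-split}

Let $\Gamma$ be the right side of \eqref{eq:split}, so that $\delta/K\le\Gamma\le\delta$. Put $\rho=(1-\Gamma)/2$ and $M=(1+\delta)(1-\rho)\le1+\Gamma$. The sum $\pi_k+\pi_{K-k}$ decreases in $k$ for $k\le K/2$, and $\Phi$ decreases in its second argument. Hence \eqref{eq:Phi} gives
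\begin{equation}\label{eq:two}
\delta-M(\pi_k+\pi_{K-k})\le\Gamma,\qquad \delta k/K-M\pi_k\le\Gamma\qquad(1\le k\le m).
\end{equation}

Take one row for each pair $(c,j)\in[K]^2$. This row has class $c$, and all its weight lies in column $j$. That weight is $\rho/K$ if $c=j$, and $(1-\rho)/(K(K-1))$ otherwise. Every column of $\mA^0$ sums to $(2\rho-1)/K$, so $\|\one^\top\mA^0\|_1=\Gamma$.

Let $V$ have size $k$ with $1\le k\le m$. Put $u_c=+1$ for $c\in V$ and $u_c=-1$ otherwise. For $B\in\{V,V^c\}$, let
\[
t_B=M\,\frac{|B|-1}{K-1},\qquad \lambda_B=\text{the point of }[\delta,1]\text{ closest to }t_B .
\]
On the rows $(c,j)$ with $j\in B$, define
\[
\vg_V(c,j)=u_c\cdot\begin{cases}1+\delta-\lambda_B,&c\in B\setminus\{j\},\\ \lambda_B,&\text{otherwise.}\end{cases}
\]
Then $u_c\,\vg_V(c,j)\in[\delta,1]$ on every row. For $j\in B$,
\[
Ku_j(\vg_V^\top\mA^0)_j=\rho\lambda_B+\frac{1-\rho}{K-1}\Bigl[(K-|B|)\lambda_B-(|B|-1)(1+\delta-\lambda_B)\Bigr]=\lambda_B-t_B .
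\]
Write $x=k/K\le1/2$, $t=t_V$ and $t'=t_{V^c}$. Then $xt=M\pi_k$ and $(1-x)t'=M\pi_{K-k}$. Also $t\le2(k-1)/(K-1)\le1$. Therefore
\[
N\coloneqq\|\vg_V^\top\mA^0\|_1=x\max\{\delta-t,0\}+(1-x)\operatorname{dist}(t',[\delta,1]).
\]
We check that $N\le\Gamma$ in each case.
\begin{itemize}
\item If $t'<\delta$, then $t\le t'<\delta$, and $N=\delta-M(\pi_k+\pi_{K-k})\le\Gamma$ by \eqref{eq:two}.
\item If $\delta\le t'\le1$, then $N=\max\{\delta x-M\pi_k,0\}\le\Gamma$ by \eqref{eq:two}.
\item If $t'>1$ and $t\ge\delta$, then $N\le t'-1\le M-1\le\Gamma$.
\item If $t'>1$ and $t<\delta$, then the identity $\pi_{K-k}-\pi_k=1-2x$ gives
\[
N=\delta x-(1-x)+M(1-2x)\le(M-1)(1-2x)\le\Gamma .
\]
\end{itemize}
Apply Lemma~\ref{lem:round} with $\Gcal=\{\pm\one\}\cup\{\pm\vg_V:1\le|V|\le m\}$. Each $\vg_V$, extended to be constant on blocks, lies in $\conv\Hcal$. By \eqref{eq:margin}, Assumption~\ref{ass:split} holds. Moreover $\gamma^*\le\Gamma+2/L$, and letting $L\to\infty$ completes the proof of Theorem~\ref{thm:split}.

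\section{Other Missing Proofs}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\vv$ have average $\beta$, and let $S=\{c\}$ with $c$ uniform on $[K]$. Then
\[
\rho\bar v_S-(1-\rho)\bar v_{S^c}=av_c-b\beta,\qquad a=\rho+\frac{1-\rho}{K-1},\quad b=\frac{(1-\rho)K}{K-1}.
\]
The only sign-valued functions of $v_c$ are $\pm v_c$ and $\pm1$. Hence
\[
\E|av_c-b\beta|=\max\{|a-b\beta^2|,\ |(a-b)\beta|\}.
\]
We have $a-b=2\rho-1$. The largest value of $\beta^2$ is $1$, and the smallest is $0$ for even $K$ and $1/K^2$ for odd $K$. With $\bar K=2\lceil K/2\rceil$, this gives
\[
F_{K,1}(\rho)=\max\Bigl\{|1-2\rho|,\ \rho+\frac{1-\rho}{\bar K-1}\Bigr\}.
\]
By Theorem~\ref{thm:exact}, $\Gf_{K,1}(\delta)$ is the minimum over $\rho$ of the larger of $|1-2\rho|$ and $\delta\bigl(\rho+\frac{1-\rho}{\bar K-1}\bigr)$. Both equal $C_K(\delta)$ at $\rho=(1-C_K(\delta))/2$. The first is larger to the left of this point, and the second is non-decreasing. So $\Gf_{K,1}(\delta)=C_K(\delta)$.

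If $K>n+1$, we merge unused classes as in \citet{ZX26}. Choose $K-n$ classes that are the label of no example, and replace their columns in $\mA$ by their sum. This gives a one-hot instance with $n+1$ classes and the same base class. Its vote vectors correspond to the original vote vectors that are constant on the merged classes. Hence $\gamma^*\ge\Gf_{n+1,1}(\delta)=C_{n+1}(\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mu}]
By symmetry, $\mu_s=\E[\xi_1\sgn(\xi_1+\dots+\xi_s)]$. For odd $s$, this is $\Prob[\xi_2+\dots+\xi_s=0]$, which is the stated value. For even $s$, it is $\frac12\Prob[|\xi_2+\dots+\xi_s|=1]=2^{-s}\binom s{s/2}=\mu_{s+1}$. For odd $s$, the formula gives $\mu_{s+2}/\mu_s=s/(s+1)$. This proves monotonicity and the first item. It also gives $(s+2)\mu_{s+2}^2/(s\mu_s^2)=s(s+2)/(s+1)^2<1$, and the limit $2/\pi$ follows from Stirling's formula.
\end{proof}

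\begin{proof}[Proof of Proposition~\ref{prop:split}]
For the lower bound in the first item, put $u=\delta(K-1)/2$ and $k=\min\{m,1+\lfloor u\rfloor\}$. Then $(1+\delta)\pi_k\le\delta k/K\le1/2$, so $\Phi(k/K,\pi_k)\ge2\delta k/(5K)$. Also $\delta K+1\le2(u+1)\le4(1+\lfloor u\rfloor)$, so $k/K\ge\kappa/4$. This gives $\Sf_{K,m}(\delta)\ge\delta\kappa/10$.

For the upper bound, only the positive terms of \eqref{eq:split} matter. If $\Phi(k/K,\pi_k)>0$, then $(k-1)/(K-1)<2\delta$. So $k/K\le\min\{m/K,2\delta+1/K\}$, and $\Phi(k/K,\pi_k)\le\delta k/K\le2\delta\kappa$. Now let
\[
y=\pi_m+\pi_{K-m}=1-\frac{2m(K-m)}{K(K-1)}.
\]
If $\Phi(1,y)>0$, then $\Phi(1,y)\le\delta-(1+\delta)y/2\le\delta(1-y)\le2\delta m/K$. For $K=2$ this suffices, since $\kappa=m/K$. For $K\ge3$ we have $y\ge1/3$, so also $\Phi(1,y)\le(5\delta-1)/6\le2\delta^2$. This proves the first item.

Let $m=\lfloor K/2\rfloor$. Then \eqref{eq:U} holds for every $V\subseteq[K]$, with $\vg_{[K]}=\one$ and $\vg_\emptyset=-\one$. Put each class in $V$ independently with probability $p=2\delta/5$. By \eqref{eq:U} and Lemma~\ref{lem:const},
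\[
\gamma^*\ge\delta p-(1+\delta)(1-\rho)p^2\ge\delta p-(1+\gamma^*)p^2 .
\]
If $\gamma^*\le1/4$, the right side is at least $\delta^2/5$. Otherwise $\gamma^*>1/4>\delta^2/5$.

Finally, for this $m$ we have $y=(\bar K-2)/(2\bar K-2)$, where $\bar K=2\lceil K/2\rceil$. So at $\delta=1$, $\Phi(1,y)=(1-y)/(1+y)=C_K$. Conversely, $\Sf_{K,m}(1)\le\Gf_{K,1}(1)=C_K$, because Assumption~\ref{ass:all} implies Assumption~\ref{ass:split} for one-hot labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take the instance $(\mW,\mY,\Hcal)$ of Appendix~\ref{app:upper-split} with $L\ge\max\{2/\Gamma,K^5\}$, so that $n=K^2L$ and $nK\ge K^8$. Under $\mW$, every pair has an edge of absolute value at most $2\Gamma\le1/2$. In particular, no pair predicts $\mY$ or $-\mY$ perfectly, so all the $\alpha_t$ are finite.

Let $\Lambda=-\log\Rexp(\vf^{(T)})$. Every entry of $\mW$ is at most $1/(KL)=K^2/(nK)$. By Jensen's inequality,
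\[
e^{-\Lambda}\ge K^{-2}\sum_{i,j}W_{ij}e^{-Y_{ij}f^{(T)}_j(x_i)}\ge K^{-2}\exp\Bigl(-2\Gamma\sum_t|\alpha_t|\Bigr).
\]
Thus $2\Gamma\sum_t|\alpha_t|\ge\Lambda-2\log K$. For $x\in[0,1]$, Jensen's inequality with weights $(1\pm x)/2$ gives
\[
\log\cosh\alpha\ge x|\alpha|-\tfrac{1+x}2\log(1+x)-\tfrac{1-x}2\log(1-x)\ge x|\alpha|-x^2 .
\]
Taking $x=4\Gamma$ and using \eqref{eq:product}, we get
\[
\Lambda=\sum_t\log\cosh\alpha_t\ge2(\Lambda-2\log K)-16\Gamma^2T ,
\]
that is, $\Lambda\le4\log K+16\Gamma^2T$. Since $4\log K\le\frac12\log(nK)$, the inequality $\Lambda\ge\log(nK)$ forces $T\ge\log(nK)/(32\Gamma^2)$.
\end{proof}

\end{document}
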